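# Statistical Inference for High-Dimensional Binary GLMs Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cai, Guo, and Ma (2021) proved that a weighted debiased estimator is asymptotically normal in sparse binary generalized linear models (GLMs), even when the inverse information matrix is dense. Their proof splits the sample, and they asked whether splitting can be avoided without further assumptions. We show that it can, for a class of links that includes the logistic, probit and Student links. We establish a full-sample expansion that holds simultaneously for all coordinates and all accurate sparse initial estimates, however these depend on the responses. Its remainder is of order $k\log p/n$, which closes the $\sqrt{\log n}$ gap in the minimax length of confidence intervals (CIs). The expansion also gives simultaneous CIs with asymptotically exact coverage. Under a margin condition on the design, it extends to regression vectors of unbounded norm, with a matching lower bound.

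**KEYWORDS:** Confidence interval; Debiasing; Optimality; Sample splitting; Simultaneous inference

## 1. Introduction

Inference in sparse regression usually starts from a penalized estimator and removes its bias with a weighted sum of residuals. In a linear model the weights depend only on the design, so conditioning on the design gives a central limit theorem. In a binary GLM the efficient weights depend on the initial estimator, and hence on the residuals that they multiply. When there are more covariates than observations, existing theory handles this dependence by assuming a sparse inverse information matrix or by splitting the sample. This article shows that neither is needed.

### 1.1. Problem Formulation

We observe independent pairs $(X_i,y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$, with

$$y_i\mid X_i\sim\text{Bernoulli}\big(f(X_i^\top\beta)\big),\qquad X_i\sim P_X,\qquad \|\beta\|_0\le k. \tag{1}$$

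The link $f$ is known and $P_X$ is unknown. The main examples of $f$ are the logistic function and the distribution functions of the standard normal and Student laws.

Cai, Guo, and Ma (2021), hereafter CGM, introduced the link-specific weighting (LSW) estimator of $\beta_j$. Their Theorem 1 assumes a sub-Gaussian design, a bounded $\|\beta\|_2$, and an initial estimator computed from a separate sample. It writes the estimation error as a conditionally asymptotically normal term plus a remainder of order $k\log p\sqrt{\log n}/n$. We address three questions:

1. Can both steps use the full sample? This is the open problem in Section 7 of CGM.
2. Can the factor $\sqrt{\log n}$, which separates their upper and lower bounds, be removed?
3. Does the conclusion extend to all coordinates at once, and to unbounded $\|\beta\|_2$?

### 1.2. Main Results and Contributions

All three answers are positive. The table gives the comparison under the design and signal assumptions of CGM, for $p\ge n$. Here $I(\beta)$ is the Fisher information.

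| | CGM, Theorem 1 | This article |
|---|---|---|
| Initial estimator | from a separate sample | may use all responses |
| Data used for correction | a fraction $\xi<1$ | all |
| Range of the expansion | $k\ll n/(\log n\log p)$ | $k\le cn/\log p$ |
| Remainder | $k\log p\sqrt{\log n}/n$ | $k\log p/n$, for all $j$ at once |
| Asymptotic normality | $k\ll\sqrt n/(\log p\sqrt{\log n})$ | $k\ll\sqrt n/\log p$ |
| Asymptotic variance bound | $[I(\beta)^{-1}]_{jj}/(\xi n)$ | $[I(\beta)^{-1}]_{jj}/n$ |

Theorem 1 below concerns the LSW estimator with one of its two constraints omitted. Theorem 3 shows that this constraint is inactive throughout the range of asymptotic normality. The open problem is therefore settled for the published estimator itself.

For unbounded signals, a small modification satisfies the same expansion with effective sample size $n/(1+\|\beta\|_2^2)^{1/2}$. Theorem 4 shows that the resulting CI length is minimax up to constants.

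The proof does not require the projection direction to converge to a population quantity. We compare it instead with the direction that the same program returns when given the true $\beta$, which depends on the design alone.

### 1.3. Related Work

Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Our projection program is the familiar dual form of the program in the last of these papers, with the weights of CGM.

For GLMs, the full-sample results of van de Geer et al. (2014), Belloni, Chernozhukov, and Wei (2016), and Ning and Liu (2017) need a sparse or approximately sparse projection direction. Xia, Nan, and Li (2021) avoid this assumption when $p$ is small relative to $n$. Hirshberg and Wager (2018) use balancing weights with an independent initial estimator and cross-fitting. Guo et al. (2020) avoid splitting in logistic regression, but give up the efficient weights and assume probabilities bounded away from 0 and 1. Cai, Guo, and Xia (2023) review this tradeoff. The recent extension of CGM's approach by Chen and Zhou (2026) also splits the sample.

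Estimation with large $\|\beta\|_2$ has been studied by Kuchelmeister and van de Geer (2024), Chardon, Lerasle, and Mourtada (2024), Matsumoto and Mazumdar (2025), and Chen and Mazumdar (2026). Our local norm, effective sample size and margin condition are adapted from the first two of these works.

The proofs also use leave-one-out comparisons (El Karoui et al. 2013; Javanmard and Montanari 2018), sparse eigenvalue arguments (Bickel, Ritov, and Tsybakov 2009), and the small-ball method (Mendelson 2015). The lower bound uses sparse mixtures as in Verzelen (2012), Cai and Guo (2017), and CGM.

### 1.4. Organization and Notation

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

Write $\langle x\rangle=1+|x|$. The vector $u_T$ equals $u$ on $T$ and is zero elsewhere, and $e_j$ is the $j$th basis vector. Let $R(b)=(1+\|b\|_2^2)^{1/2}$ and $\kappa_j(b)=(1+b_j^2)^{1/2}$, and set

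$$R=R(\beta),\quad \kappa_j=\kappa_j(\beta),\quad L=\log(p\vee n),\quad N=n/R,\quad D=kL,\quad r=\sqrt{D/N}.$$

We measure errors in the local norm

$$\|u\|_\beta^2=u^\top(I_p+\beta\beta^\top)^{-1}u=\min\{t^2+\|v\|_2^2:\ u=t\beta+v\}. \tag{2}$$

It is equivalent to $\|u\|_2$ when $R$ is bounded. Constants $c,C>0$ depend only on $f$ and on the fixed constants in the assumptions and tuning parameters. "With high probability" means with probability at least $1-Ce^{-L}$.

## 2. Statistical Inference Based on the Full Sample

### 2.1. Weighted Bias Correction

Let $w=f'/\{f(1-f)\}$ be the weight function of CGM, and let $h=wf'$. For an initial value $b$, put

$$H(b)=\frac1n\sum_{i=1}^n h(X_i^\top b)X_iX_i^\top ,$$

so that $I(\beta)=\mathbb EH(\beta)$. The projection direction is

$$\hat u_j(b)=\arg\min_u\Big\{\tfrac12u^\top H(b)u-e_j^\top u+\lambda_j(b)\|u_{T(b)^c}\|_1\Big\}, \tag{3}$$

and is set to zero if there is no unique minimizer. With $C_\lambda$ a large constant, we consider two versions.

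- **Version I**, for bounded signals: $T(b)=\emptyset$ and $\lambda_j(b)=C_\lambda\sqrt{L/n}$.
- **Version II**, for arbitrary signals: $T(b)=\operatorname{supp}(b)$ and $\lambda_j(b)=C_\lambda\kappa_j(b)\sqrt{R(b)L/n}$.

The estimator and its variance estimate are

$$\tilde\beta_j(b)=b_j+\frac1n\sum_{i=1}^n w(X_i^\top b)\,X_i^\top\hat u_j(b)\,\{y_i-f(X_i^\top b)\},\qquad \sigma_j^2(b)=\hat u_j(b)^\top H(b)\hat u_j(b). \tag{4}$$

The published LSW estimator is (4) with the direction taken instead from

$$\min_u\ u^\top H(b)u\quad\text{subject to}\quad\|H(b)u-e_j\|_\infty\le C_\lambda\sqrt{\tfrac{\log p}{n}},\quad \max_i|X_i^\top u|\le C_\tau\sqrt{\log n}. \tag{5}$$

We evaluate (4) at an estimator $\hat\beta$ computed from the same $n$ observations. For bounded signals and the logistic or probit link, we use the Lasso. It minimizes the average negative log-likelihood $\ell(b)$ plus $\lambda_0\|b\|_1$, where $\lambda_0=C_0\sqrt{\log p/n}$. In general one can use

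$$\hat\beta\in\arg\min_{b\in(n^{-1}\mathbb Z\cap[-n,n])^p}\Big\{\sum_{i=1}^n\{y_i-f(X_i^\top b)\}^2+6L\|b\|_0\Big\}. \tag{6}$$

Neither (6) nor Version II requires knowledge of $k$ or $R$.

### 2.2. CIs, Tests and Simultaneous Inference

Let $\Phi$ be the standard normal distribution function. For one coefficient we use the interval

$$\tilde\beta_j(\hat\beta)\pm\Phi^{-1}(1-\alpha/2)\,\sigma_j(\hat\beta)/\sqrt n, \tag{7}$$

and reject a hypothesized value that lies outside it.

For simultaneous inference, define

$$\Omega_{jl}(b)=\frac{\hat u_j(b)^\top H(b)\hat u_l(b)}{\sigma_j(b)\sigma_l(b)}.$$

Let $\hat q_\alpha$ be the $1-\alpha$ quantile of $\|g\|_\infty$ for $g\sim\mathcal N(0,\Omega(\hat\beta))$. The simultaneous intervals are

$$\tilde\beta_j(\hat\beta)\pm\hat q_\alpha\,\sigma_j(\hat\beta)/\sqrt n,\qquad 1\le j\le p. \tag{8}$$

## 3. Theoretical Properties

### 3.1. Asymptotic Normality and Inference Properties

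Fix constants $K\ge1$, $\nu>0$ and $\gamma\in[0,2]$.

**(L).** The link $f:\mathbb R\to(0,1)$ is twice continuously differentiable, $f'>0$, and for all $x$,

$$f(x)\{1-f(x)\}+\langle x\rangle f'(x)+\langle x\rangle^2|f''(x)|\le K\langle x\rangle^{-\nu}e^{-\langle x\rangle^\gamma/K},$$
$$\langle x\rangle w(x)+\langle x\rangle^2|w'(x)|\le K\langle x\rangle^\gamma .$$

This condition takes the place of (L1)–(L4) in CGM. The logistic link satisfies it with $\gamma=1$ and any $\nu$, since $w=1$. The probit link satisfies it with $\gamma=2$ and any $\nu$, since $w$ is a sum of two inverse Mills ratios, each of which is Lipschitz. The Student $t_\nu$ link satisfies it with $\gamma=0$.

For the design, let $\rho=\langle X^\top\beta\rangle$. We assume the following for every $u$ with $\|u\|_\beta=1$.

**(A1).** $\mathbb E\rho^{-\nu}\le K/R$ and $\mathbb E\big[e^{(X^\top u)^2/K^2}\mathbf 1\{|X^\top u|>K\rho\}\big]\le K/R$.

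**(A2).** $P\big(\rho\le K,\ |X^\top u|\ge1/K\big)\ge1/(KR)$.

Thus a fraction of order $1/R$ of the observations lies near the decision boundary, and these observations vary in every direction. The assumption in CGM is the following.

**(A0).** $\mathbb Ee^{v^\top X}\le e^{K_0\|v\|_2^2}$ and $\mathbb E(v^\top X)^2\ge\|v\|_2^2/K_0$ for all $v$, and $\|\beta\|_2\le K_0$.

**Proposition 1.** *Conditions (A1) and (A2) hold, with $K$ depending only on $K_0$ and $\nu$, in each of the following cases.*

*(i) Condition (A0) holds.*

*(ii) The vector $\beta$ is arbitrary, $\nu>1$, and every two-dimensional orthogonal projection of $X$ has a density between $K_0^{-1}\mathbf 1\{\|z\|_2\le1/K_0\}$ and $K_0e^{-\|z\|_2^2/K_0}$.*

Case (ii) includes centered Gaussian designs with eigenvalues bounded above and below.

For a constant $M\ge1$, define the set of admissible initial values

$$\mathcal B=\{b:\ \|b\|_0\le Mk,\ \|b-\beta\|_\beta\le Mr\}.$$

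Let $W_j=\tilde\beta_j(\beta)-\beta_j$ and $\sigma_j=\sigma_j(\beta)$. Given the design $\mathbf X=(X_i)_{i\le n}$, the variable $W_j$ is a sum of independent centered terms, with variance $\sigma_j^2/n$.

**Theorem 1.** *Suppose that (L), (A1) and (A2) hold. Use Version II, or use Version I and assume $R\le K$. Fix $M$, let $C_\lambda$ be a sufficiently large constant, and suppose that $RkL\le c_0n$ for a sufficiently small constant $c_0$. Then with high probability, simultaneously for all $j\le p$ and all $b\in\mathcal B$,*

$$|\tilde\beta_j(b)-\beta_j-W_j|\le C\kappa_j\frac{RkL}{n},\qquad\Big|\frac{\sigma_j^2(b)}{\sigma_j^2}-1\Big|\le Cr, \tag{9}$$

$$c\kappa_j^2R\le\sigma_j^2\le(1+Cr)[I(\beta)^{-1}]_{jj}\le C\kappa_j^2R, \tag{10}$$

$$\sup_x\big|P(\sqrt nW_j/\sigma_j\le x\mid\mathbf X)-\Phi(x)\big|\le C\sqrt{L/N}. \tag{11}$$

*Consequently, for any estimator $\hat\beta$ computed from the same sample,*

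$$\sup_x\Big|P\Big(\frac{\sqrt n\{\tilde\beta_j(\hat\beta)-\beta_j\}}{\sigma_j(\hat\beta)}\le x\Big)-\Phi(x)\Big|\le\frac{CkL}{\sqrt{n/R}}+P(\hat\beta\notin\mathcal B). \tag{12}$$

Because (9) is uniform over $\mathcal B$, the initial estimator needs no stability property. It may be tuned on the responses in any way that keeps it in $\mathcal B$. No sparsity of $I(\beta)^{-1}$ is assumed. The comparison with the inverse information in (10) is one-sided, because a dense inverse information can permit a strictly smaller variance (van de Geer 2019).

The next result supplies initial estimators by standard arguments.

**Theorem 2.** *Suppose that $RkL\le c_0n$. For a sufficiently large constant $M$, the following hold.*

*(a) Assume (A0), $p\ge n$, and the logistic or probit link. If $C_0$ is large, the Lasso lies in $\mathcal B$ with probability at least $1-Cp^{-c}$.*

*(b) Assume (L), (A1) and (A2). The estimator (6) lies in $\mathcal B$ with high probability.*

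We now return to the published procedure.

**Theorem 3.** *Suppose that (L) and (A0) hold, $p\ge n$, $k\log p\le\sqrt{n\log n}$, and $C_\lambda$ and then $C_\tau$ are chosen large. Fix $j$. With probability at least $1-C/n$, for every $b\in\mathcal B$, program (5) has a solution, and each solution gives the same values in (4) as Version I.*

In particular, take the logistic or probit link and compute both the Lasso and the published LSW correction from the full sample. The studentized estimator converges to $\mathcal N(0,1)$ whenever $k\log p=o(\sqrt n)$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $P(\hat\beta\in\mathcal B)\to1$. If $kL=o(\sqrt N)$, the coverage of (7) tends to $1-\alpha$. If $kL^{3/2}=o(\sqrt N)$ and $L^8=o(N)$, the joint coverage of all $p$ intervals in (8) tends to $1-\alpha$.*

For example, consider a Gaussian design as in Proposition 1(ii), with $p\ge n$ and $k$ nonzero coefficients of constant size. Then $R\asymp\sqrt k$, so (A0) fails as $k$ grows. Corollary 1 still justifies (7) when $k=o\{(n/\log^2p)^{2/5}\}$.

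### 3.2. Optimal Expected Lengths and Adaptivity

Fix $j$ and $2\le\kappa_0\le R_0$, where both numbers may depend on $n$. Let $\Theta(k)$ consist of the pairs $(\beta,P_X)$ that satisfy (A1), (A2), $\|\beta\|_0\le k$, $R\le R_0$ and $\kappa_j\le\kappa_0$. Define

$$\mathcal L_\alpha(k_1,k)=\inf_{\rm CI}\ \sup_{\Theta(k_1)}\mathbb E\,\text{length}({\rm CI}),$$

where the infimum runs over intervals for $\beta_j$ with coverage at least $1-\alpha$ on $\Theta(k)$.

**Theorem 4.** *Suppose that (L) holds and $K$ is sufficiently large. Fix $\alpha,a\in(0,1/2)$. If $p\ge n$, $3\le k\le p^a$, $R_0k\log p\le c_0n$ and $n$ is large, then for every $2\le k_1\le k$,*

$$\mathcal L_\alpha(k_1,k)\asymp\kappa_0\Big(\sqrt{\frac{R_0}n}+\frac{R_0k\log p}{n}\Big). \tag{13}$$

*The rate is attained by an interval centered at the full-sample estimator.*

Taking $k_1=2$ shows that no interval valid on $\Theta(k)$ can adapt to the parametric length when $k\log p\gg\sqrt{n/R_0}$. The sparsity condition for (7) is therefore of the right order.

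For bounded signals and Gaussian designs, Theorem 4 of CGM gives the lower bound $n^{-1/2}+k\log p/n$ in this range of $k$. Their theorem covers the logistic and probit links. Our upper bound applies to their parameter space by Proposition 1, so it removes the logarithmic gap in their Equation (25).

## 4. Discussion

Reusing the responses in the weights and the projection direction costs no more than the bias that is unavoidable in the worst case. Sample splitting therefore cannot improve the minimax rate.

The results have three limits. First, the tuning constants are only shown to exist. Second, although the correction is always a convex program, our initial estimator (6) for unbounded signals requires a combinatorial search. Any faster estimator that lies in $\mathcal B$ can replace it. Third, (13) is a worst-case rate over designs. When $R$ diverges, particular designs such as the Gaussian may allow shorter intervals.

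## Supplementary Material: Proofs

### S.1. Preliminaries

We decrease $c_0$, and hence $r$, whenever needed. Let $S=\operatorname{supp}(\beta)$ and

$$\eta_i=X_i^\top\beta,\qquad\epsilon_i=y_i-f(\eta_i),\qquad\rho_i=\langle\eta_i\rangle,\qquad\mu_i=\rho_i^{-\nu}.$$

We drop $j$ from $\kappa_j$ and $\lambda_j$. By (2), for every set $T$,

$$\|u\|_\beta\le\|u\|_2,\qquad\|u_T\|_2\le(1+\|\beta_T\|_2^2)^{1/2}\|u\|_\beta,\qquad\|u\|_\beta^2=\|u_S\|_\beta^2+\|u_{S^c}\|_2^2. \tag{S1}$$

In particular, $|e_j^\top u|\le\kappa\|u\|_\beta$ and $\|u\|_2\le R\|u\|_\beta$.

Condition (L) gives $h\le C$ and $w(x)\le K\langle x\rangle$. When $|x-\eta_i|\le\rho_i/2$, it also gives

$$\rho_iw(x)+\rho_i^2|w'(x)|\le C\rho_i^\gamma,\qquad\rho_i^{\gamma+1}f'(x)+\rho_i^{\gamma+2}|f''(x)|+\rho_i^2h(x)+\rho_i^3|h'(x)|\le C\mu_i. \tag{S2}$$

Moreover, $|\epsilon_i|\le1$ and

$$\mathbb E(|\epsilon_i|\mid\mathbf X)=2f(\eta_i)\{1-f(\eta_i)\}\le2K\mu_ie^{-\rho_i^\gamma/K}. \tag{S3}$$

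For $b\in\mathcal B$, write $\delta=b-\beta$. Both versions satisfy

$$\lambda(b)\asymp C_\lambda\kappa\sqrt{L/N},\quad\Big|\frac{\lambda(b)}{\lambda(\beta)}-1\Big|\le Cr,\quad\|\beta_{T(b)^c}\|_2\le C,\quad\|\delta_{T(b)^c}\|_1\le C\sqrt k\,r, \tag{S4}$$

with constants that do not depend on $C_\lambda$. For Version I this follows from $R\le K$. For Version II, (S1) gives $|\kappa(b)-\kappa|\le M\kappa r$ and $|R(b)-R|\le MRr$. Also $b=(1+t)\beta+v$ with $|t|,\|v\|_2\le Mr\le1/2$. Since $b$ vanishes outside $T(b)$, we get $\|\beta_{T(b)^c}\|_2\le2Mr$, and (S4) follows.

*Proof of Proposition 1.* Write $u=t\beta+v$ with $|t|,\|v\|_2\le2$. If $K\ge4$ and $|X^\top u|>K\rho$, then $|X^\top v|\ge|X^\top u|/2>K\rho/2$. So the second integrand in (A1) is at most $\exp\{8(X^\top v)^2/K^2-\rho^2\}$.

In case (i), $R$ is bounded and this gives (A1) for large $K$. Since $\|u\|_2\ge1$, the Paley–Zygmund inequality gives $P(|X^\top u|\ge c)\ge c$. For large $K$ we have $P(\rho>K)\le c/2$, which gives (A2).

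In case (ii) with $\|\beta\|_2<1$, the same argument applies, because it used only sub-Gaussian tails and the second moment bound. Otherwise choose $v\perp\beta$, so that $1\le t^2+\|v\|_2^2\le2$. Write $v=\|v\|_2v_0$ with $v_0\perp\beta$ a unit vector. The density of $(X^\top\beta,X^\top v_0)$ is at most $CR^{-1}e^{-z_2^2/K_0}$, and is at least $c/R$ on a fixed disc about the origin. Integrating these bounds gives (A1) and (A2). ∎

### S.2. Properties of the Design

**Lemma 1.** *Let $s=\lfloor c_1N/L\rfloor$, with $c_1$ a small constant. With high probability the following hold.*

*(a) $\sum_i\mu_i\le CN$, and $|X_{il}|\le C\sqrt L\rho_i$ for all $i,l$.*

*(b) For $\vartheta\in\{r,1\}$ and all $u$ with $\|u\|_\beta\le1$,*

$$\sum_i\min\{\vartheta^2(X_i^\top u)^4,(X_i^\top u)^2\}\mathbf 1\{|X_i^\top u|>2K\rho_i\}\le C(N\vartheta^2+\|u\|_0L).$$

*(c) For all $u$ with $\|u\|_0\le4s$, at least $N/(2K)$ indices satisfy $\rho_i\le K$ and $|X_i^\top u|\ge\|u\|_\beta/(2K)$.*

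*Proof.* By monotonicity, (A1) holds for all $\|u\|_\beta\le1$. Part (a) follows from Chernoff's inequality and from (A1) applied to each $e_l$.

For (b) and (c) it suffices to take $\|u\|_\beta=1$. Fix such a $u$, and put $Z=X^\top u$ and

$$Y=(2K^2)^{-1}\min(\vartheta^2Z^4,Z^2)\mathbf 1\{|Z|>K\rho\}.$$

Since $e^Y-1\le Ye^Y\le C\vartheta^2e^{Z^2/K^2}\mathbf 1\{|Z|>K\rho\}$, we have $\mathbb Ee^Y\le1+C\vartheta^2/R$. Hence $P(\sum_iY_i>CN\vartheta^2+t)\le e^{-t}$. By (A2), at least $N/(2K)$ indices satisfy $\rho_i\le K$ and $|X_i^\top u|\ge1/K$, except with probability $e^{-N/(8K)}$.

Because $R\le n$, the set $\{\|u\|_\beta=1,\|u\|_0\le q\}$ has an $\ell_1$-net of mesh $c/\sqrt L$ and size at most $e^{CqL}$. Apply the first bound on these nets, with $t$ a large multiple of $qL$. Apply the second on the net with $q=4s$, which is possible when $c_1$ is small. By (a), moving to the nearest net point changes $X_i^\top u$ by at most $\rho_i/(2K^2)$. This proves (b) and (c). ∎

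From now on we work on this event and assume $s\ge(M+1)k$. For $\|u\|_0\le4s$, parts (a) and (b) give

$$\sum_i(X_i^\top u)^2\mathbf 1\{|X_i^\top u|>2K\rho_i\|u\|_\beta\}+\sum_i\mu_i\frac{(X_i^\top u)^2}{\rho_i^2}\le CN\|u\|_\beta^2. \tag{S5}$$

Hence, for every index set $J$,

$$\sum_{i\in J}(X_i^\top u)^2\le C\Big(N+\sum_{i\in J}\rho_i^2\Big)\|u\|_\beta^2. \tag{S6}$$

For $b\in\mathcal B$, put $x_i=X_i^\top\delta$ and $B=\{i:|x_i|>\rho_i/2\}$. Part (b), with $u=\delta/(Mr)$ and $\vartheta=r$, gives

$$\sum_i\min(x_i^4,x_i^2)\mathbf 1\{|x_i|>2KMr\rho_i\}\le CNr^4. \tag{S7}$$

Outside $B$ we have $(x_i/\rho_i)^4\le\min(x_i^4,x_i^2)$. Together with (a), this yields

$$\sum_{i\in B}(1+\rho_i^2+x_i^2)+\sum_{i\notin B}\mu_i(x_i/\rho_i)^4\le CNr^4. \tag{S8}$$

### S.3. Stability of the Projection Direction

For an index set $J$, let

$$G^J(b)=\frac1N\sum_{i\notin J}h(X_i^\top b)X_iX_i^\top,\qquad Q^J(u)=\tfrac12u^\top G^J(b)u-e_j^\top u+\lambda(b)\|u_{T(b)^c}\|_1 .$$

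Let $u^J(b)$ be the minimizer of $Q^J$, or zero if there is no unique minimizer. We omit $J$ when it is empty. Thus $G(b)=RH(b)$ and $u(b)=\hat u_j(b)/R$.

**Lemma 2.** *Let $b\in\mathcal B$ and $|J|\le N/(8K)$. Then $v^\top G^J(b)v\asymp\|v\|_\beta^2$ whenever $\|v\|_0\le4s$. The function $Q^J$ has a unique minimizer, with $\|u^J(b)\|_0\le2s$ and $\|u^J(b)\|_\beta\le C_1\kappa$. Furthermore,*

$$cN\|u(b)-u^J(b)\|_\beta^2\le\sum_{i\in J}h(X_i^\top b)\big\{(X_i^\top u^J(b))^2-(X_i^\top u(b))^2\big\}. \tag{S9}$$

*Proof.* The constants in this proof do not depend on $C_\lambda$. The upper eigenvalue bound follows from (S2) and (S5) outside $B$, and from (S6) and (S8) on $B$. For the lower bound, remove $B\cup J$ from the indices in Lemma 1(c). At least $N/(4K)$ indices remain, and $h(X_i^\top b)\ge c$ on each.

Write $T=T(b)$, $\lambda=\lambda(b)$ and $|u|_G^2=u^\top G^J(b)u$. Sort the coordinates of $u$ outside $T\cup S$ by decreasing magnitude into blocks of size $s$. The Euclidean norms of all blocks after the first sum to at most $\|u_{T^c}\|_1/\sqrt s$. Apply the lower eigenvalue bound to the part of $u$ on $T\cup S$ and the first block, and the upper bound to the other blocks. This gives

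$$\|u\|_\beta\le C|u|_G+C\|u_{T^c}\|_1/\sqrt s\qquad\text{for all }u.$$

By (S4), $\lambda\sqrt s\ge cC_\lambda\kappa$. For large $C_\lambda$, therefore,

$$Q^J(u)\ge\tfrac12|u|_G^2-C\kappa|u|_G+\tfrac\lambda2\|u_{T^c}\|_1.$$

So $Q^J$ is coercive. Any minimizer has $Q^J(u)\le0$, and hence $|u|_G\le C\kappa$, $\lambda\|u_{T^c}\|_1\le C\kappa^2$ and $\|u\|_\beta\le C_1\kappa$.

Suppose that a minimizer has $s$ nonzero coordinates outside $T$, and let $v$ be their sign vector. The optimality conditions give

$$\lambda s=|v^\top(G^J(b)u-e_j)|\le C\kappa\sqrt s+1,$$

which is impossible for large $C_\lambda$. Every minimizer is thus $2s$-sparse, and the lower eigenvalue bound gives uniqueness.

Finally, put $\Delta=u^J(b)-u(b)$. Optimality of $u(b)$ gives $\frac12\Delta^\top G(b)\Delta\le Q(u^J(b))-Q(u(b))$. Adding the nonnegative quantity $Q^J(u(b))-Q^J(u^J(b))$ to the right side proves (S9). ∎

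Let $u^\circ=u(\beta)$, $G^\circ=G(\beta)$ and $z_i=X_i^\top u^\circ/\kappa$. The next lemma controls all the large values of $z_i$ together. This is what avoids a logarithmic loss.

**Lemma 3.** *There is a constant $C_2\ge1$ such that, with high probability, for all $j$ and $b\in\mathcal B$, we have $\max_i|z_i|/\rho_i\le C\sqrt L$ and*

$$\sum_{i\notin B}\mu_i\frac{x_i^2z_i^2}{\rho_i^4}+\sum_{i\in B}z_i^2+\sum_{i\notin B}|x_iz_i|\mathbf 1\{|x_iz_i|>C_2\rho_i^2\}\le CD. \tag{S10}$$

*Proof.* Fix $J$ with $1\le|J|=m\le N/(8K)$. Let $v^J=u^J(\beta)/(C_1\kappa)$, replaced by zero if its local norm exceeds one. This vector is independent of $(X_i)_{i\in J}$. For $i\in J$, put

$$Y_i=K^{-2}(X_i^\top v^J)^2\mathbf 1\{|X_i^\top v^J|>K\rho_i\}.$$

Given the rows outside $J$, the variables $Y_i-\rho_i^2$ are independent. By (A1), their exponential moments are at most $\mathbb Ee^{-\rho^2}+K/R\le C/R$. Also $\binom nm(C/R)^m\le(eCN/m)^m$. A union bound over $J$, $m$ and $j$ shows that, with high probability,

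$$\sum_{i\in J}Y_i\le\sum_{i\in J}\rho_i^2+Cm\log(eN/m)+CL\qquad\text{for all such }J\text{ and all }j.$$

Intersect this event with that of Lemma 1. For $\Delta=u^\circ-u^J(\beta)$, Lemma 2 gives $\|\Delta\|_\beta\le C\kappa$ and $N\|\Delta\|_\beta^2\le C\sum_{J}(X_i^\top u^J(\beta))^2$. Applying (S6) to $\Delta$, we obtain

$$\sum_{i\in J}z_i^2\le C\sum_{i\in J}(\rho_i^2+Y_i)\le C'\Big\{\sum_{i\in J}\rho_i^2+m\log(eN/m)+L\Big\}. \tag{S11}$$

The case $m=1$ proves the first claim.

Let $F=\{i:|z_i|>C_2\rho_i\}$, where $C_2^2\ge2C'$. By (S5), $|F|\le N/(8K)$ when $C_2$ is large. For $J\subset F$, (S11) becomes $\sum_Jz_i^2\le2C'\{m\log(eN/m)+L\}$.

Rank the elements of $F$ by decreasing $|z_i|$. Let $F_2$ contain those whose rank $m$ satisfies $m\log(eN/m)\le L$, and let $F_1=F\setminus F_2$. The set $F_2$ is an initial segment of the ranking. An element of $F_1$ with rank $m$ has $z_i^2\le4C'\log(eN/m)$. Hence

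$$\sum_{i\in F_1}z_i^4\le CN,\qquad\sum_{i\in F_2}z_i^2\le CL.$$

On $F_2$, each summand in (S10) is at most $z_i^2$, so these indices contribute at most $CL\le CD$.

Outside $F_2$, we have $\sum\mu_i(z_i/\rho_i)^4\le CN$. By Cauchy–Schwarz and (S8), the rest of the first sum is at most $C(Nr^4\cdot N)^{1/2}=CD$. The rest of the second sum is at most $C_2^2\sum_B\rho_i^2+C(|B|N)^{1/2}\le CD$.

The remaining indices in the third sum belong to $F_1$. If $|x_i|\le2KMr\rho_i$, the summand is at most $x_i^2z_i^2/\rho_i^2\le Cr^2z_i^4$, and these terms total at most $CD$. Otherwise the summand is at most $\min(x_i^2,|x_i|)z_i^2$, and Cauchy–Schwarz with (S7) again gives $CD$. ∎

**Lemma 4.** *On the events of Lemmas 1 and 3, for all $b\in\mathcal B$ and $\|v\|_0\le4s$,*

$$|v^\top\{G(b)-G^\circ\}u^\circ|\le C\kappa r\|v\|_\beta,\qquad\|u(b)-u^\circ\|_\beta\le C\kappa r.$$

*Proof.* By (S2) and the boundedness of $h$, the first quantity is at most

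$$\frac{C\kappa}N\Big\{\sum_{i\notin B}\mu_i\frac{|x_iz_i|}{\rho_i^2}\frac{|X_i^\top v|}{\rho_i}+\sum_{i\in B}|z_i||X_i^\top v|\Big\}\le\frac{C\kappa}N\sqrt{DN}\,\|v\|_\beta .$$

The last step uses Cauchy–Schwarz, (S5), (S6), (S8) and (S10).

For $b,b'\in\mathcal B$, put $\Delta=u(b)-u(b')$. Adding the optimality inequalities of the two programs gives

$$\Delta^\top G(b)\Delta\le|\Delta^\top\{G(b)-G(b')\}u(b')|+\sum_l\big|\lambda(b)\mathbf 1_{l\notin T(b)}-\lambda(b')\mathbf 1_{l\notin T(b')}\big|\,|\Delta_l|. \tag{S12}$$

Take $b'=\beta$. By (S1) and (S4), the part of $\Delta$ outside $T(b)\cap T(\beta)$ has Euclidean norm at most $C\|\Delta\|_\beta$. The sets $T(b)$ and $T(\beta)$ differ in at most $(M+1)k$ elements, and $\|\Delta\|_0\le4s$. So the last sum in (S12) is at most

$$C\lambda(\beta)(r\sqrt s+\sqrt k)\|\Delta\|_\beta\le C\kappa r\|\Delta\|_\beta.$$

The left side of (S12) is at least $c\|\Delta\|_\beta^2$, which proves the second claim. ∎

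### S.4. Proof of Theorem 1

Condition on a design in the events of Lemmas 1 and 3. Define

$$a_i(b)=w(X_i^\top b)X_i^\top u(b),\qquad d_i(b)=\frac{a_i(b)-a_i(\beta)}\kappa,$$
$$t_i=f(\eta_i)-f(\eta_i+x_i)+f'(\eta_i+x_i)x_i.$$

Then

$$\tilde\beta_j(b)-\beta_j-W_j=\{e_j-G(b)u(b)\}^\top\delta+\frac1N\sum_ia_i(b)t_i+\frac\kappa N\sum_id_i(b)\epsilon_i. \tag{S13}$$

We show that each term is at most $C\kappa r^2=C\kappa RkL/n$ in absolute value.

*Step 1: bias and approximation error.* The vector $e_j-G(b)u(b)$ vanishes on $T(b)$, and its other entries are bounded by $\lambda(b)$. So (S4) bounds the first term.

Outside $B$, Taylor's theorem and (S2) give

$$|a_i(b)t_i|\le C\mu_i\frac{|X_i^\top u(b)|}{\rho_i}\Big(\frac{x_i}{\rho_i}\Big)^2.$$

On $B$, we have $w(X_i^\top b)+w(\eta_i)\le C|x_i|$ and $h\le C$, so $|a_i(b)t_i|\le C|x_i||X_i^\top u(b)|$. Cauchy–Schwarz with (S5), (S6) and (S8) gives $\sum_i|a_i(b)t_i|\le C\kappa D$.

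*Step 2: the last term for a fixed $b$.* The same argument gives $\sum_B|d_i(b)|\le CD$. For $i\notin B$, (S2) gives $|d_i(b)|\le C\rho_i^\gamma\pi_i$, where

$$\pi_i=\max\Big\{\frac{|X_i^\top(u(b)-u^\circ)|}{\kappa\rho_i},\ \frac{|x_iz_i|}{C_2\rho_i^2}\Big\}.$$

By Lemma 4, $\|u(b)-u^\circ\|_\beta/\kappa\le Cr\le1/(2K)$. Thus (S5) and (S10) give

$$\sum_{i\notin B}\mu_i\pi_i^2\le CD,\qquad\sum_{i\notin B}\rho_i^2\pi_i\mathbf 1\{\pi_i>1\}\le CD.$$

Since $\gamma\le2$, the indices with $i\in B$ or $\pi_i>1$ contribute at most $CD$ to $|\sum_id_i(b)\epsilon_i|$.

For the other indices, choose $c$ so that $c|d_i(b)|\le\rho_i^\gamma/(2K)$. The inequality $e^y\le1+y+y^2e^{|y|}$ and (S3) give

$$\mathbb E\big(e^{\pm cd_i(b)\epsilon_i}\mid\mathbf X\big)\le e^{C\mu_i\pi_i^2}.$$

Therefore, for all $t>0$,

$$P\Big(\Big|\sum_id_i(b)\epsilon_i\Big|>C(D+t)\ \Big|\ \mathbf X\Big)\le2e^{-t}. \tag{S14}$$

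*Step 3: uniformity in $b$.* Let $\varepsilon=e^{-C_3L}$. For each support, take an $\varepsilon$-net in $\ell_1$ of the elements of $\mathcal B$ with that support. Since $\|b\|_2\le2n$ on $\mathcal B$, the union $\mathcal B_0$ of these nets can be taken to have at most $e^{CD}$ elements. By (S14), with high probability $|\sum_id_i(b)\epsilon_i|\le CD$ for all $b\in\mathcal B_0$ and all $j$.

To pass to $\mathcal B$, a crude continuity bound suffices. Its constants do not depend on $C_3$. Let $b,b'\in\mathcal B$ have the same support, with $\|b-b'\|_1\le\varepsilon$. By (S8) and Lemma 1(a), the ratio $\langle X_i^\top\bar b\rangle/\rho_i$ lies in $[e^{-CL},e^{CL}]$ for every $\bar b$ on the segment joining them. Condition (L) then gives

$$\rho_i^{1-\gamma}|w(X_i^\top b)-w(X_i^\top b')|+\rho_i^2|h(X_i^\top b)-h(X_i^\top b')|\le e^{CL}\varepsilon.$$

The entries of $G(b)-G(b')$ are thus at most $e^{CL}\varepsilon$ in absolute value, and so is $\lambda(b)-\lambda(b')$. By (S12) and Lemma 2,

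$$\|u(b)-u(b')\|_1\le e^{CL}\varepsilon,\qquad|d_i(b)-d_i(b')|\le e^{CL}\varepsilon\rho_i^\gamma. \tag{S15}$$

By (S3) and Markov's inequality, $\sum_i\rho_i^\gamma|\epsilon_i|\le ne^L$ with high probability. Taking $C_3$ large extends the bound to $\mathcal B$. This proves the first part of (9).

*Step 4: variance estimation.* Lemmas 2 and 4, applied to coordinates $j$ and $l$, give

$$|\hat u_j(b)^\top H(b)\hat u_l(b)-\hat u_j(\beta)^\top H(\beta)\hat u_l(\beta)|\le CR\kappa_j\kappa_lr. \tag{S16}$$

Let $V=u^{\circ\top}G^\circ u^\circ=\sigma_j^2/R$. Suppose first that $j\in T(\beta)$. The vector $v=e_j+\beta_j\beta$ is supported in $T(\beta)$ and has $\|v\|_\beta\le\kappa$. Optimality gives $\kappa^2=v^\top G^\circ u^\circ\le C\kappa\sqrt V$.

If $j\notin T(\beta)$, then $\kappa\le K$ and $1/2\le1-\lambda(\beta)\le e_j^\top G^\circ u^\circ\le C\sqrt V$. In both cases $V\ge c\kappa^2$. With (S16), this completes (9).

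*Step 5: the variance bound.* This step concerns the randomness of the design. Let $\Gamma=\mathbb EG^\circ=R\,I(\beta)$. For $\|v\|_\beta=\|v'\|_\beta=1$, conditions (L) and (A1) give

$$\mathbb E|h(X^\top\beta)(X^\top v)(X^\top v')|^m\le m!\,C^m/R,\qquad m\ge1.$$

With (A2), this shows that $v^\top\Gamma v\asymp\|v\|_\beta^2$ for all $v$. Hence $u^*=\Gamma^{-1}e_j$ satisfies $V^*:=e_j^\top u^*\asymp\kappa^2$ and $\|u^*\|_\beta\le C\kappa$.

Put $\zeta=(G^\circ-\Gamma)u^*$. Consider the vectors $e_l$ for $l\notin S$, a $\|\cdot\|_\beta$-orthonormal basis of the vectors supported in $S$, and $u^*/\|u^*\|_\beta$. By Bernstein's inequality, with high probability $|v^\top\zeta|\le C\kappa\sqrt{L/N}$ for all these $v$ and all $j$. Since $T(\beta)\subset S$ and $C_\lambda$ is large, (S1) gives

$$|\zeta^\top u^\circ|\le C\kappa^2r+\lambda(\beta)\|u^\circ_{T(\beta)^c}\|_1.$$

The optimality conditions now yield

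$$V=e_j^\top u^\circ-\lambda(\beta)\|u^\circ_{T(\beta)^c}\|_1\le u^{*\top}G^\circ u^\circ+C\kappa^2r\le\tfrac12V+\tfrac12V^*+C\kappa^2r.$$

Thus $V\le(1+Cr)V^*$. As $RV^*=[I(\beta)^{-1}]_{jj}$, this proves (10).

*Step 6: normal approximation.* We have $\sqrt nW_j/\sigma_j=n^{-1/2}\sum_i\xi_{ij}$, where $\xi_{ij}=\kappa\sqrt{R/V}\,w(\eta_i)z_i\epsilon_i$. By (S2), (S3), (S5) and Lemma 3,

$$\frac1n\sum_i\mathbb E(\xi_{ij}^2\mid\mathbf X)=1,\qquad\frac1n\sum_i\mathbb E(|\xi_{ij}|^{2+m}\mid\mathbf X)\le C(RL)^{m/2},\quad m=1,2. \tag{S17}$$

The Berry–Esseen inequality gives (11). The standardized remainder in (9) is at most $CD/\sqrt N$, and $r+e^{-L}\le CD/\sqrt N$. So (12) follows from (9)–(11). ∎

### S.5. Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2(a).* Under these assumptions, Theorem 2 of CGM states that, with probability at least $1-p^{-c}$,

$$\|\hat\beta-\beta\|_2^2+\frac1n\sum_i\{X_i^\top(\hat\beta-\beta)\}^2\le\frac{Ck\log p}n.$$

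It remains to bound the support. By Bernstein's inequality, with high probability $\|\nabla\ell(\beta)\|_\infty\le\lambda_0/2$ and $\sum_i\rho_i^2\le Cn$. For both links, $\log f$ and $\log(1-f)$ have bounded second derivatives. Let $v$ be the sign vector of any $m\le s$ nonzero coordinates of $\hat\beta$. Optimality, Cauchy–Schwarz and (S6) give

$$m\lambda_0/2\le|v^\top\{\nabla\ell(\hat\beta)-\nabla\ell(\beta)\}|\le C\sqrt{mk\log p/n}.$$

Thus $m\le Ck<s$, and so $\|\hat\beta\|_0\le Ck$. ∎

*Proof of Theorem 2(b).* Let $g(b)=(f(X_i^\top b)-f(\eta_i))_{i\le n}$. The grid has at most $e^{4qL}$ points with $q$ nonzero entries. By Hoeffding's inequality, with high probability every grid point satisfies

$$2|\epsilon^\top g(b)|\le\tfrac12\|g(b)\|_2^2+(5\|b\|_0+1)L.$$

Let $b_0$ be $\beta$ rounded toward zero to the grid. It belongs to $\mathcal B$ with $M=1$, so (S2), (S5) and (S8) give $\|g(b_0)\|_2^2\le CD$. Comparing the criterion (6) at $\hat\beta$ and at $b_0$ yields

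$$\tfrac12\|g(\hat\beta)\|_2^2+L\|\hat\beta\|_0\le CD.$$

Hence $\|\hat\beta\|_0\le Ck\le s$. Since $f'$ is positive and continuous, Lemma 1(c) gives $\|g(\hat\beta)\|_2^2\ge cN\min(1,\|\hat\beta-\beta\|_\beta^2)$. It follows that $\|\hat\beta-\beta\|_\beta\le Cr$. ∎

*Proof of Theorem 3.* Here $R$ is bounded, and we may assume that $n$ is large. Write $u^i(b)=u^{\{i\}}(b)$ and $m_i(b)=|X_i^\top u^i(b)|$. For fixed $b$, the vector $u^i(b)$ is independent of $X_i$. By (A0), Lemma 2 and a union bound, with probability at least $1-C/n$, all $i$ and all $b\in\mathcal B_0$ satisfy

$$m_i(\beta)\le C\sqrt{\log n},\qquad m_i(b)\le m_i(\beta)+C\sqrt D\,\|u^i(b)-u^i(\beta)\|_2.$$

Lemma 4 and (S9) give

$$\|u^i(b)-u^i(\beta)\|_2\le Cr+C\{m_i(b)+m_i(\beta)\}/\sqrt n.$$

Since $\sqrt{D/n}$ is small, we obtain $m_i(b)\le C(\sqrt{\log n}+D/\sqrt n)\le C\sqrt{\log n}$. By (S9) again, $|X_i^\top u(b)|\le m_i(b)$. With high probability $\max_{i,l}|X_{il}|\le C\sqrt L$, so (S15) extends this bound to all of $\mathcal B$.

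Thus $u=\hat u_j(b)$ satisfies the second constraint in (5) when $C_\tau$ is large. It satisfies the first by optimality in (3). Any feasible $u'$ obeys

$$u^\top H(b)u'\ge e_j^\top u-\lambda\|u\|_1=u^\top H(b)u,$$

and therefore

$$(u'-u)^\top H(b)(u'-u)\le u'^\top H(b)u'-u^\top H(b)u.$$

So $u$ solves (5). Since $h>0$, every other solution has $X_i^\top u'=X_i^\top u$ for all $i$, and hence gives the same values in (4). ∎

*Proof of Corollary 1.* The first claim follows from (12). For the second we use three published facts.

(i) Let $\xi_i\in\mathbb R^p$ be independent and centered. Suppose that $n^{-1}\sum_i\mathbb E\xi_{ij}^2=1$, $n^{-1}\sum_i\mathbb E|\xi_{ij}|^{2+m}\le B_n^m$ for $m=1,2$, and $\mathbb Ee^{|\xi_{ij}|/B_n}\le2$. Then $n^{-1/2}\sum_i\xi_i$ and its Gaussian counterpart differ by at most $C\{B_n^2\log^7(pn)/n\}^{1/6}$ in the probability of any rectangle (Chernozhukov, Chetverikov, and Kato 2017, Proposition 2.1).

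(ii) If $g$ is a centered Gaussian vector in $\mathbb R^p$ with unit variances, then $P(x<\|g\|_\infty\le x+t)\le Ct\sqrt{\log(2p)}$ (the same paper, Lemma A.1).

(iii) If the covariance matrices of two such vectors differ entrywise by at most $t<1$, their supremum norms are within Kolmogorov distance $Ct^{1/3}\log^{2/3}(2p/t)$ (Chernozhukov, Chetverikov, and Kato 2015, Theorem 2).

Given the design, (S3), (S17) and Lemma 3 verify (i) with $B_n=C\sqrt{RL}$. The resulting error is $O\{(L^8/N)^{1/6}\}$. In particular, $\max_j\sqrt n|W_j|/\sigma_j=O_P(\sqrt L)$.

By (9), the maximal studentized error differs from this maximum by $O_P(D/\sqrt N+r\sqrt L)=o_P(L^{-1/2})$. This is negligible by (ii). Finally, (S16) gives $\max_{j,l}|\Omega_{jl}(\hat\beta)-\Omega_{jl}(\beta)|\le Cr$. Our assumptions imply $rL^2\to0$, so (iii) completes the proof. ∎

### S.6. Proof of Theorem 4

For the upper bound, use Version II with the initial estimator (6). Take as half-width a large constant times the right side of (13). Coverage follows from (9), (10), Theorem 2(b) and Chebyshev's inequality.

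*Construction.* For the lower bound, take $j=1$. Let $\beta^0$ be supported in $\{1,2\}$, with $\beta_1^0=\kappa_0/2$ and $\|\beta^0\|_2=R_0/2$. Put $\bar e=\beta^0/\|\beta^0\|_2$. Since $f$ is bounded and $f'>0$, there is an $x_0>0$ with $f''(x_0)<0$. Set

$$X=U\bar e+Z,\qquad Z\sim\mathcal N(0,I_p-\bar e\bar e^\top).$$

The variable $U$ is independent of $Z$. It equals $2x_0/R_0$ with probability $1/R_0$, and a large number $\Lambda\ge1$ otherwise.

The alternatives are $\beta^\omega=(1+\tau)\beta^0+\theta\omega$, with small $\tau,\theta\ge0$. The vector $\omega$ has $m=k-2$ entries equal to $m^{-1/2}$, on a uniformly random subset of $\{3,\dots,p\}$, and is zero elsewhere. By (L), $f(x)\to1$ as $x\to\infty$. We can therefore choose $\Lambda$ so that all these models satisfy

$$P(y=0\mid U=\Lambda)\le n^{-2},\qquad\mathbb E\rho^{-\nu}\le2/R_0.$$

*Membership in the parameter space.* We have $R_0/2\le R(\beta^\omega)\le R_0$ and $\kappa_1(\beta^\omega)\le\kappa_0$. Let $\|u\|_{\beta^\omega}=1$, and write $u=t\beta^\omega+v$ with $t^2+\|v\|_2^2=1$. Put $Y=|Z^\top\omega|+|Z^\top v|$. Since $U\le R_0U/2\le\rho+|Z^\top\omega|$, we have $|X^\top u|\le2\rho+Y$.

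Suppose that $|X^\top u|>K\rho$ with $K\ge4$. Then $|X^\top u|\le2Y$, and also $Y\ge R_0/4$ if $U=\Lambda$. So the second expectation in (A1) is at most

$$\mathbb E\big[e^{4Y^2/K^2}\big(R_0^{-1}+\mathbf 1\{Y\ge R_0/4\}\big)\big]\le C/R_0,$$

with $C$ independent of $K$ for large $K$. This proves (A1).

Given $U=2x_0/R_0$, the variable $\rho$ has bounded mean. Also $X^\top u$ is Gaussian, with second moment of order $\|u\|_{\beta^0}^2$. This is bounded below, because $\beta^0=(\beta^\omega-\theta\omega)/(1+\tau)$ implies $\|u\|_{\beta^\omega}\le C\|u\|_{\beta^0}$. Hence (A2) holds for large $K$. The case $\tau=\theta=0$ shows that the null model lies in $\Theta(2)$.

*Distance between the hypotheses.* Set $y=1$ whenever $U=\Lambda$. This changes each sample law by at most $1/n$ in total variation. The resulting one-observation likelihood ratios $\ell_\omega$ with respect to the null satisfy

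$$\mathbb E_0\ell_\omega\ell_{\omega'}=1+\frac{\mathbb E\{\psi(Z^\top\omega)\psi(Z^\top\omega')\}}{R_0f(x_0)\{1-f(x_0)\}},\qquad\psi(t)=f\big((1+\tau)x_0+\theta t\big)-f(x_0).$$

First take $\theta=0$ and $\tau=c\sqrt{R_0/n}$. The chi-squared divergence between the sample laws is at most $e^{Cc^2}-1$.

Next take $\theta^2=cR_0m\log p/n$. For $g\sim\mathcal N(0,1)$, Taylor's theorem gives

$$\mathbb E\psi(g)=\tau x_0f'(x_0)+\tfrac12\theta^2f''(x_0)+o(\tau+\theta^2).$$

By continuity, there is a $\tau\asymp\theta^2$ with $\mathbb E\psi(g)=0$. The Hermite expansion of $\psi$ then has no constant term, and $f$ is Lipschitz, so

$$\mathbb E\{\psi(Z^\top\omega)\psi(Z^\top\omega')\}\le(\omega^\top\omega')\operatorname{Var}\psi(g)\le C\theta^2\omega^\top\omega'.$$

For independent $\omega$ and $\omega'$, the overlap $m\omega^\top\omega'$ is hypergeometric. Its moment generating function is bounded by the binomial one. The mixture over $\omega$ therefore satisfies

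$$1+\chi^2\le\mathbb E\,p^{Cc\,m\omega^\top\omega'}\le\exp\Big(\frac{m^2p^{Cc}}{p-2}\Big),$$

which tends to one when $Cc<1-2a$.

For either choice of $(\theta,\tau)$, a small $c$ and large $n$ make the total variation distance at most $(1-2\alpha)/2$. All alternatives have first coordinate $(1+\tau)\kappa_0/2$. Under the null, any interval valid on $\Theta(k)$ thus contains both this value and $\kappa_0/2$ with probability at least $(1-2\alpha)/2$. Its expected length is at least $(1-2\alpha)\tau\kappa_0/4$. The two choices of $\tau$ give the two terms in (13). ∎
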